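# Optimal Scaling for the Proximal Langevin Algorithm with Rough Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular changes of measure from a Gaussian prior with variances of order $j^{-2\kappa}$, $\kappa>1/2$, the preconditioned MALA and proximal MALA explore an $N$-dimensional approximation of the target in order $N^{1/3}$ steps. We determine the cost for rougher priors, $1/4<\kappa<1/2$, when the potential is quartic. The targets are the lattice fractional $\phi^4$ measures in dimension at most three, under a renormalisation condition on the susceptibility. The proximal map is taken in the Cameron–Martin norm. Among step sizes $\ell N^{-\gamma}$, the optimal exponent of the warm-start mixing time, for both algorithms, is
$$\max\{1/3,\ 7/3-6\kappa,\ 4-12\kappa\}.$$
It has two phase transitions and increases continuously from $1/3$ to $1$. For $\kappa\le1/3$ and step sizes in an explicit stable range, we also prove a diffusion approximation. It is given by the Langevin diffusion *without* the preconditioner, run at an explicit speed. For $5/18<\kappa<1/3$, the optimal step size is still of order $N^{-1/3}$ and the optimal acceptance probability is still $0.574$, although the mixing time exceeds $N^{1/3}$ by a power of $N$.

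**Keywords:** Markov chain Monte Carlo, proximal MALA, optimal scaling, diffusion approximation, singular measures, correlation inequalities.

## 1. Introduction

Consider a probability measure in dimension $N$ with density proportional to $e^{-\Psi}$ with respect to a Gaussian prior $\mathrm N(0,C)$. It is invariant for the preconditioned Langevin diffusion
$$d\phi_t=-\big(\phi_t+C\nabla\Psi(\phi_t)\big)\,dt+\sqrt{2C}\,dB_t. \tag{1}$$
It is also invariant for the ordinary Langevin diffusion
$$d\phi_t=-\big(C^{-1}\phi_t+\nabla\Psi(\phi_t)\big)\,dt+\sqrt2\,dB_t. \tag{2}$$
The advantage of (1) is that all modes of the prior relax at the same rate. The Metropolis-adjusted Langevin algorithm (MALA) uses an Euler step of (1), of size $\delta$, as its proposal. The proximal MALA, which goes back to Pereyra (2016), treats $\nabla\Psi$ implicitly.

For smooth product targets, Roberts and Rosenthal (1998) showed that $\delta$ should be of order $N^{-1/3}$ and that the acceptance probability should be tuned to $0.574$. Pillai, Stuart and Thiéry (2012) proved this for MALA in Hilbert space, and Pillai (2024) extended the analysis to a proximal MALA. In both papers the chain, accelerated by $N^{1/3}$, converges to a time change of (1).

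### 1.1 Motivation

These Hilbert space results assume that $C$ has eigenvalues of order $j^{-2\kappa}$ with $\kappa>1/2$, and that $\Psi$ has a bounded Hessian. Pillai (2024) stresses that the scaling should be insensitive to the details of the target. He also asks whether implicit and explicit steps can scale differently, and points to light tails as the setting in which the two behave differently.

Quartic potentials with rough priors test both points. They have light tails, and they are the basic targets of lattice field theory, where (1) is called Fourier acceleration (Batrouni et al., 1985). The model is subcritical, meaning that the interaction becomes weak at fine scales, precisely when $\kappa>1/4$. One might therefore expect the cost to remain $N^{1/3}$ throughout that range. We show that it does not, and we compute it.

### 1.2 Main Results

We work under Assumptions 1 below, with step sizes $\delta=\ell N^{-\gamma}$ and initial densities bounded by $2$. Theorem 3 gives the following, for MALA and proximal MALA alike.

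| Prior | Optimal step size | Optimal mixing time |
|---|---|---|
| $1/3<\kappa<1/2$ | $N^{-1/3}$ | $N^{1/3}$ |
| $\kappa=1/3$ | $N^{-1/3}$ | $N^{1/3}\log N$ |
| $5/18<\kappa<1/3$ | $N^{-1/3}$ | $N^{7/3-6\kappa}$ |
| $1/4<\kappa\le5/18$ | $N^{-(2-6\kappa)}$ | $N^{4-12\kappa}$ |

The first three rows hold up to constants. The last row identifies the exponents, as an infimum over $\gamma$. In the two middle rows we find the asymptotic dependence of the mixing time on $\ell$, and its minimum occurs at acceptance probability $0.574$.

The main ingredient is Theorem 2. For $\kappa\le1/3$, $\gamma\ge1/3$ and $\gamma>2-6\kappa$, it states that the chain built from (1) behaves like (2) on the time scale on which it mixes.

### 1.3 High-level explanation behind the exponents

The force on a low mode includes a cubic function of the high modes. Its variance $b$ is of order $N^{2-6\kappa}$ when $\kappa<1/3$. Given the high modes, the low mode is confined to an interval of length $b^{-1/2}$, although its marginal variance is of order one.

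This has two consequences. A low mode can travel only by dragging the high modes along, which slows it by a factor of order $b$. Also, the proposal noise must fit inside the interval, which requires $\delta\lesssim1/b$. Since the usual restriction $\delta\lesssim N^{-1/3}$ remains, the cost is $b\max\{N^{1/3},b\}$.

The cubic force is approximately white in space. All low modes therefore feel the same friction, and this is why the preconditioner disappears from the limit.

### 1.4 Infinite Dimensional Diffusions and Earlier Work

Crucinio et al. (2023) extended the scaling theory of proximal MALA to smooth products and to the Laplace product. Hairer, Stuart and Vollmer (2014) proved dimension-free spectral gaps for a prior-preserving sampler under Lipschitz conditions on $\Psi$. Bandeira et al. (2023) showed that such samplers can fail from cold starts. The slowdown studied here occurs in equilibrium. Christ and Wickenden (2018) argued, in perturbation theory, that Fourier acceleration removes critical slowing down for the four-dimensional $\phi^4$ model.

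Hairer, Kusuoka and Nagoji (2024) study when fractional $\Phi^4$ measures are singular with respect to their priors. Our slow variables rest on Hairer's observation that a rescaled Wick cube recovers the $\Phi^4_3$ field; see Problem 1 in Abouzaid et al. (2026).

We borrow several methods.

- The use of Dirichlet forms for optimal scaling is due to Zanella, Bédard and Kendall (2017). Corrected test functions are standard in homogenisation.
- Section 7.1 uses arguments of Aizenman (1982) and Brydges, Fröhlich and Sokal (1983b).
- Section 7.4 uses stochastic localisation (Eldan, 2013; Chen and Eldan, 2022). Its combination with a correlation inequality and the Perron–Frobenius theorem is due to Bauerschmidt and Dagallier (2024), who proved a log-Sobolev inequality for (2) in the $\Phi^4_2$ and $\Phi^4_3$ cases.

### 1.5 Notation

Constants $K,c>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

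- $R=\mathcal O(r)$ means $\|R\|_p\le K_p\,r$ for all $p<\infty$.
- $R\prec r$ means $R=\mathcal O(N^\epsilon r)$ for all $\epsilon>0$.
- $R\ll r$ means $R=\mathcal O(N^{-c}r)$ for some $c>0$.

A maximum of $N$ variables that are uniformly $\mathcal O(r)$ is $\prec r$. A number is *negligible* if it is $O(N^{-p})$ for every $p$. An event is negligible if its probability is.

## 2. A Simple Example: Two Coupled Gaussians

Let $\phi$ stand for a low mode and $w$ for the normalised cubic force, with potential
$$\tfrac12\phi^2+\tfrac12(w+\sqrt b\,\phi)^2.$$
The marginal law of $\phi$ is standard Gaussian for every $b$. A cubic Hermite polynomial relaxes at rate $3$ under the Gaussian part of (1), so we give $\phi$ and $w$ mobilities $1$ and $3$. The drift matrix is then
$$\begin{pmatrix}1+b&\sqrt b\\3\sqrt b&3\end{pmatrix}.$$
Its eigenvalues are asymptotic to $b$ and $3/b$. The first limits the step size, and the second gives the speed of $\phi$. The factor $3/b$ will reappear exactly in Theorem 2.

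## 3. The Target Measure

Let $\Lambda$ be the grid with $N$ sites in the unit torus of dimension $d$, with $N^{1/d}$ a power of two. Write $\int$ for the average over $\Lambda$. The inner product $\langle f,g\rangle=\int fg$ has norm $\|\cdot\|$, and gradients and Brownian motions refer to it. We also write $\phi(f)=\langle\phi,f\rangle$.

With $\Delta$ the nearest-neighbour approximation of the Laplacian, set
$$A=1+(-\Delta)^s,\qquad C=A^{-1},\qquad C_t=(A+t)^{-1},\qquad \kappa=s/d,$$
$$|f|_1^2=\langle f,Af\rangle,\qquad |f|_{-1}^2=\langle f,Cf\rangle .$$
Let $e_1=1,e_2,\dots$ be the real Fourier basis, ordered by frequency. The eigenvalue of $C$ on $e_j$ is $\asymp j^{-2\kappa}$.

We identify translation-invariant operators with their kernels. Inside integrals and convolutions, products of kernels are pointwise. The off-diagonal entries of $A$ are nonpositive, so $C_t(x)$ is nonnegative and decreasing in $t>-1$.

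### 3.1 Change of Measure

The target is $\pi\propto e^{-U}$, where
$$U(\phi)=\tfrac12|\phi|_1^2+\Psi(\phi),\qquad \Psi(\phi)=\int\Big(\frac\lambda4\phi^4+\frac\nu2\phi^2\Big).$$
The coefficient $\nu=\nu_N$ must be adjusted with $N$ to keep the target nondegenerate. We express this through the susceptibility $\chi(\nu)=\mathbb E\,\phi(1)^2$.

**Assumptions 1.**

1. The parameters $d\in\{1,2,3\}$, $s\in(0,1]$ and $\lambda>0$ are fixed, and $1/4<\kappa<1/2$.
2. For some constant $K_0$,
$$K_0^{-1}\le\chi(\nu_N)\le K_0,\qquad \chi(\nu_N+K_0)\le\chi_*.$$
Here $\chi_*=\chi_*(d,s,\lambda)>0$ is defined in the proof of Lemma 9.

**Remark.** The function $\chi$ decreases continuously from $\infty$ to $0$. For any $\lambda$, the second condition can thus be met by fixing $\chi(\nu_N)$ at a value in $(0,\chi_*]$. The case $d=3$, $s=1$ is the $\Phi^4_3$ model. There the condition holds with the usual counterterms at every coupling and mass (Bauerschmidt and Dagallier, 2024, Section 1 and Proposition 4.1).

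Define
$$a=C(0),\qquad b=6\lambda^2\int C^3,\qquad \beta=(2-6\kappa)_+,\qquad\theta=2-\frac1{2\kappa}\in(0,1).$$
With $\langle k\rangle=1+|k|$, the Fourier coefficients satisfy $\hat C(k)\asymp\langle k\rangle^{-2s}$ and $\hat C*\hat C(k)\asymp\langle k\rangle^{d-4s}$. Hence $\int C^2\lesssim1$, $a\asymp N^{1-2\kappa}$, and
$$b\asymp\sum_k\langle k\rangle^{d-6s}\asymp\begin{cases}1,&\kappa>1/3,\\ \log N,&\kappa=1/3,\\ N^\beta,&\kappa<1/3.\end{cases}$$
In particular,
$$a^2\ll N,\qquad b\ll a,\qquad a^3\lesssim bN. \tag{3}$$

Throughout, $S(x)=\mathbb E\,\phi_0\phi_x$ and
$$\eta=\nabla\Psi=\lambda\phi^3+\nu\phi,\qquad q=\phi^2-S(0),\qquad m=\nu+3\lambda S(0).$$
The Hessian of $\Psi$ is multiplication by $H=m+3\lambda q$. That of $U$ is $M=A+H$.

### 3.2 Correlation Inequalities

We use three known facts about the measures proportional to $\exp\big(-U+\frac12\int w\phi^2+\phi(g)\big)$, where $w$ and $g$ are functions on $\Lambda$.

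**(C1)** If $g=0$, then $\mathbb E\,\phi_x\phi_y\ge0$, $\operatorname{Cov}(\phi_x\phi_y,\phi_z^2)\ge0$, and the fourth cumulant $u_4$ is nonpositive. These are the Griffiths and Lebowitz inequalities. If moreover $w$ is constant,
$$-u_4(x_1,\dots,x_4)\le6\lambda\int\prod_{i=1}^4\mathbb E[\phi_{x_i}\phi_z]\,dz .$$
See Brydges, Fröhlich and Sokal (1983a).

**(C2)** For every $g$, the covariance of $\phi_x$ and $\phi_y$ lies between zero and its value at $g=0$ (Ding, Song and Sun, 2023; Bauerschmidt and Dagallier, 2024, Proposition 2.4).

**(C3)** If $g=0$, $w$ is constant and $\int f=0$, then
$$\log\mathbb E e^{\phi(f)}\le\tfrac12\langle f,(-\Delta)^{-s}f\rangle.$$
This is Gaussian domination for reflection positive couplings (Fröhlich et al., 1978). It applies for $s<1$ because the couplings are a positive multiple of $\int_0^\infty r^s(r-\Delta)^{-1}(x,y)\,dr$, a mixture of reflection positive kernels.

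By (C2) with constant $g$, we have $\log\mathbb Ee^{r\phi(1)}\le K_0r^2/2$ under $\pi$. Combining this with (C3) gives
$$\mathbb E e^{\phi(f)}\le e^{K|f|_{-1}^2},\qquad 0\le\hat S\le\hat C+K\hat C^2. \tag{4}$$

## 4. The Proximal MALA Algorithm

Let $\delta=\ell N^{-\gamma}$ with $\ell,\gamma>0$ fixed, and put $\tau=\sqrt{2\delta}$. Choose measurably
$$\operatorname{Prox}(\phi)\in\operatorname*{argmin}_p\Big\{\Psi(p)+\frac1{2\delta}|p-\phi|_1^2\Big\}.$$
The potential need not be convex, and any choice of global minimiser is allowed. We use the Cameron–Martin norm, which is the metric of the proposal. Pillai (2024) uses an ambient Sobolev norm instead.

With $X\sim\mathrm N(0,C)$, the proximal proposal is
$$\phi'=\operatorname{Prox}(\phi)-\delta\phi+\tau X .$$
The MALA proposal replaces $\operatorname{Prox}(\phi)$ by $\phi-\delta C\eta$. Its increment is
$$h=\tau X-\delta Y,\qquad Y=C\nabla U=\phi+C\eta. \tag{5}$$

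Let $P$ be the Metropolis–Hastings kernel for either proposal. Let $\mu(d\phi,d\phi')$ be the measure of accepted moves in stationarity. It is symmetric, its marginals are at most $\pi$, and its total mass is the mean acceptance probability. Set
$$\alpha=2\Phi\big(-\sqrt{\delta^3N/8}\big),$$
where $\Phi$ is the standard normal distribution function.

The warm-start mixing time is
$$T_N=\min\big\{k:\ \|P^kf\|_2\le\tfrac14\ \text{ whenever }|f|\le1,\ \mathbb Ef=0\big\}.$$
Equivalently, every initial law with density at most $2$ is within $L^2(\pi)$ distance $1/4$ of $\pi$ after $T_N$ steps. Let $L$ be the generator of (2), and define $t_N$ in the same way from $e^{tL}$.

## 5. Main Results

Both theorems hold under Assumptions 1, for either algorithm.

**Theorem 2 (Diffusion approximation).** *Let $\kappa\le1/3$, $\gamma\ge1/3$ and $\gamma>\beta$. Put $k_N(t)=\lfloor tb/(3\alpha\delta)\rfloor$. The mean acceptance probability is $\alpha+o(1)$, and*
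$$\sup_{|g|\le1}\big\|P^{k_N(t)}g-e^{tL}g\big\|_2\longrightarrow0,$$
*locally uniformly in $t\in(0,\infty)$.*

Thus, from initial laws with uniformly bounded densities, the chain at step $k_N(t)$ and the diffusion (2) at time $t$ are asymptotically equal in total variation.

**Theorem 3 (Optimal scaling).**

1. *If $\gamma<\max\{1/3,\beta\}$, the mean acceptance probability is negligible, and $T_N$ grows faster than any power of $N$.*
2. *If $\gamma\ge1/3$ and $\gamma>\beta$, then $T_N\asymp b/\delta$. If also $\kappa\le1/3$, then*
$$T_N\sim\frac{b}{3\alpha\delta}\,t_N,\qquad t_N\asymp1 .$$
3. *If $\gamma=\beta\ge1/3$, then $T_N\gtrsim N^{2\beta}$.*

*Consequently,*
$$\inf_{\gamma>0}\liminf_{N\to\infty}\frac{\log T_N}{\log N}=\max\Big\{\frac13,\ \frac73-6\kappa,\ 4-12\kappa\Big\},$$
*and the same holds with $\limsup$.*

**Remark.** For $5/18<\kappa\le1/3$ and $\gamma=1/3$, the asymptotic mixing time is inversely proportional to $2\ell\,\Phi(-\sqrt{\ell^3/8})$. This is the speed function of Roberts and Rosenthal (1998), which is maximal at $\alpha=0.574$.

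### 5.1 Proof Strategy

We compare three Dirichlet forms:
$$\mathcal M(F)=\frac1{2\delta}\int\big(F(\phi')-F(\phi)\big)^2d\mu,\qquad \mathcal D(F)=\mathbb E|\nabla F|_{-1}^2,\qquad \mathcal E(F)=\mathbb E\|\nabla F\|^2 .$$
They correspond to $(P-1)/\delta$, to (1), and to (2). The same letters denote the bilinear forms.

The first step is to smooth functions by observing $\phi$ in white noise. For $y_t=t\phi+B_t$, put
$$\mathcal V_t(F)=\mathbb E\operatorname{Var}(F\mid y_t),\qquad \Pi_tF=\mathbb E\big[\mathbb E(F\mid y_t)\mid\phi\big].$$
Since $\nabla\Pi_tF=\mathbb E[\mathbb E(F\mid y_t)B_t\mid\phi]$, the inequalities of Jensen and Bessel give
$$\|F-\Pi_tF\|_2^2\le\mathcal V_t(F),\qquad\mathcal E(\Pi_tF)\le t\,\mathcal V_t(F). \tag{6}$$

**Proposition 4.** *For $t\ge1$,*
$$\operatorname{Var}(F)\lesssim t\,\mathcal V_t(F)\le(1+Kt^{-\theta})\,\mathcal E(F).$$
*If moreover $|F|\le1$ and $t\ge b$, then $\mathcal V_t(F)\lesssim\mathcal D(F)+t^{-2}$.*

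A *cylinder sequence* has the form $u=u_N(\phi(e_1),\dots,\phi(e_n))$, with $n$ fixed and $u_N$ uniformly bounded together with its first two derivatives.

**Proposition 5.** *Suppose $G=G_N$ satisfies $|G|\le1$ and $\mathcal E(G)\lesssim1$. For every $\epsilon>0$ there is a cylinder sequence $u$ with $\|G-u\|_2\le\epsilon$ and $\mathcal E(u)\le\mathcal E(G)+\epsilon$ for large $N$.*

For $\kappa\le1/3$, define the slow variables
$$\psi_j=\phi(e_j)-m^{-1}\partial_{e_j}U,$$
and the corrected test function $\hat u=u_N(\psi_1,\dots,\psi_n)$.

**Proposition 6.** *Let $\kappa\le1/3$. Then $m\sim b$ and $\psi_j-\phi(e_j)=\mathcal O(b^{-1/2})$ for fixed $j$. If $|F|\le1$ and $\mathcal D(F)\lesssim1/b$, then every cylinder sequence satisfies*
$$b\,\mathcal D(F,\hat u)=3\,\mathcal E(\Pi_bF,u)+o(1).$$

The last two propositions deal with the accept–reject step.

**Proposition 7.** *Let $\gamma\ge1/3$ and $\gamma>\beta$. The mass of $\mu$ is $\alpha+o(1)$, and $\mathcal M(\phi(e_j))\lesssim1$ for fixed $j$. For every $|F|\le1$ there is $|\bar F|\le1$ such that, for all $|F_0|\le1$,*
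$$\delta\,\mathcal D(\bar F)+\|\bar F-F_0\|_2^2\lesssim\int\big(F(\phi')-F_0(\phi)\big)^2d\mu+r_N, \tag{7}$$
*where $r_N$ is negligible and independent of the functions. If $\kappa\le1/3$ and $\mathcal M(F)\lesssim1/b$, then every cylinder sequence satisfies*
$$\mathcal M(F,\hat u)=\alpha\,\mathcal D(\bar F,\hat u)+o(1/b). \tag{8}$$

**Proposition 8.** *If $\gamma<\max\{1/3,\beta\}$, the mass of $\mu$ is negligible. If $\gamma=\beta\ge1/3$, then $\mathcal M(\psi_1)\lesssim1/b$.*

## 6. Proof of the Main Results

**Proof of Theorem 2.** Put $\mathcal L=\frac b{3\alpha\delta}(P-1)$. Take arbitrary sequences $|g|,|g'|\le1$, and set
$$F=(1-\mathcal L)^{-1}g,\qquad G=(1-L)^{-1}g'.$$
Then $|F|,|G|\le1$, $\mathcal M(F)\lesssim1/b$, $\mathcal E(G)\le1$ and $|LG|\le2$.

Let $\tilde F=\Pi_b\bar F$. By (7) with $F_0=F$, Proposition 4 and (6),
$$\|F-\tilde F\|_2\to0,\qquad \mathcal E(\tilde F)\lesssim1.$$
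Choose $u$ from Proposition 5. It satisfies
$$\mathcal E(G-u)=\mathcal E(u)-\mathcal E(G)-2\,\mathbb E[(G-u)LG]\le5\epsilon .$$
Test the equation for $F$ against $\hat u$. By (8) and Proposition 6,
$$\mathbb E[g\hat u]=\mathbb E[F\hat u]+\frac b{3\alpha}\mathcal M(F,\hat u)=\mathbb E[\tilde Fu]+\mathcal E(\tilde F,u)+o(1).$$
Now replace $u$ and $\hat u$ by $G$, and use the equation for $G$. This gives
$$\mathbb E[gG]=\mathbb E[Fg']+O(\sqrt\epsilon)+o(1).$$
By self-adjointness, the difference of the two resolvents tends to zero in the $L^\infty\to L^1$ norm. Both are contractions on $L^\infty$, so this also holds in the $L^\infty\to L^2$ norm.

By telescoping, the same is true for polynomials in the resolvents. The function $z\mapsto e^{-t(1/z-1)}$ extends continuously to $[0,1]$. Polynomial approximation therefore proves the theorem with $e^{t\mathcal L}$ in place of $P^{k_N(t)}$.

On $[0,1]$ we have $|z^k-e^{-k(1-z)}|\lesssim1/k$, so it remains to exclude the negative spectrum of $P$. Let $k\gtrsim b/\delta$, and now put $F=P^{k-1}g$. Then
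$$\int\big(F(\phi')-PF(\phi)\big)^2d\mu\le\|F\|_2^2-\|PF\|_2^2\le1/k. \tag{9}$$
By (7) with $F_0=PF$, followed by Proposition 4 and (6), $P^kg$ is within $o(1)$ of a function bounded by one with bounded $\mathcal E$. By Proposition 5, it is within $\epsilon+o(1)$ of a cylinder sequence $u$.

Since $\|(1-P)u\|_2^2\le2\delta\mathcal M(u)\to0$, we obtain $\|(1-P)P^kg\|_2\to0$. This norm dominates the part of $P^kg$ with spectrum in $[-1,0]$. ∎

**Proof of Theorem 3.** Let $\zeta=\phi(1)/\sqrt{\chi(\nu_N)}$. By (C1), $\mathbb E\zeta^4\le3$, and hence $\mathbb E|\zeta|\ge3^{-1/2}$. Pairing with $\zeta$ gives
$$\|P^k\operatorname{sign}\zeta\|_2\ge3^{-1/2}-\|P^k\zeta-\zeta\|_2. \tag{10}$$
The spectral theorem gives $\|P^kf-f\|_2^2\le2k\delta\,\mathcal M(f)$.

In case 1, $\delta\mathcal M(\zeta)$ is negligible by Proposition 8 and Cauchy–Schwarz, so (10) proves the claim. In case 3, approximate $\zeta$ by $\psi_1/\sqrt{\chi(\nu_N)}$ and use Proposition 8. This gives $T_N\gtrsim b/\delta\asymp N^{2\beta}$.

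Consider case 2 with $\kappa\le1/3$. Proposition 4 gives a uniform spectral gap for $L$, so $t_N\lesssim1$. The analogue of (10) for $e^{tL}$ gives $t_N\gtrsim1$. The gap also shows that the distance defining $t_N$ decreases by a factor $e^{-cr}$ over every interval of length $r$. Applying Theorem 2 at times $(1\pm\epsilon)t_N$ yields the stated equivalence.

If $\kappa>1/3$, then $b\asymp1$, and (10) gives $T_N\gtrsim1/\delta$. Conversely, (7), (9) and Proposition 4 give
$$\operatorname{Var}(P^kg)\lesssim\frac t{k\delta}+\frac1t+o(1)$$
for $|g|\le1$ and fixed large $t$. Choosing $t$ and then $k\delta$ large proves $T_N\lesssim1/\delta$.

The optimal exponent is therefore $\beta+\max\{1/3,\beta\}$, which is the stated maximum. ∎

## 7. Key Estimates

### 7.1 The two-point function

Let $S_t$, $\chi_t$ be the two-point function and susceptibility with $\nu$ replaced by $\nu+t$. We repeatedly use the following fact: the integral of a product of kernels with nonnegative Fourier coefficients is increasing in those coefficients.

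**Lemma 9.** *We have $-1<m\le b+O(1)$ and $|\nu|\lesssim a$. For $t\ge1$,*
$$|\chi_t-t^{-1}|\lesssim t^{-1-\theta},\qquad\|S_t-C_t\|_{\rm op}\lesssim t^{-1-\theta}+bt^{-2}.$$
*If $\kappa\le1/3$, then*
$$\int C^2(C-C_b)+\int|S^2C_b-C^3|+\int|SC_b^2-C^3|=o(b). \tag{11}$$

*Proof.* Differentiation gives
$$-\partial_t\chi_t=\chi_t^2+\tfrac12\iint u_4(0,x,z,z)\,dx\,dz.$$
Thus (C1) implies
$$1-3\lambda\|S_t\|^2\le\partial_t\chi_t^{-1}\le1 .$$
We have $0\le\hat S_t\le\chi_t$, and (C3) gives $\hat S_t(k)\lesssim|k|^{-2s}$. Summing squares shows that $\|S_t\|^2\le K_1\chi_t^\theta$ whenever $\chi_t\le1$, with $K_1=K_1(d,s)$. Define
$$\chi_*=\min\{1,(6\lambda K_1)^{-1/\theta}\}.$$
For $t\ge K_0$ we then have $\partial_t\chi_t^{-1}\ge1/2$, so $\chi_t\lesssim1/t$. Inserting this bound again yields $\chi_t^{-1}=t+O(t^{1-\theta})$.

Let $m_t=\nu+t+3\lambda S_t(0)$. Integration by parts and (C1) give
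$$(A+m_t)S_t=I+\rho_t,\qquad 0\le\rho_t(x)=-\lambda u_4(0,x,x,x)\le6\lambda^2(S_t*S_t^3)(x).$$
By (4) and $S_t\le S$, we have $6\lambda^2\int S_t^3\le b+O(1)$. Integrating the last identity gives
$$1\le(1+m_t)\chi_t\le1+(b+O(1))\chi_t .$$
At $t=0$ this proves the bounds on $m$ and $\nu$. It also shows that $S_t\ge C_{m_t}$ pointwise, and that
$$\|S_t-C_{m_t}\|_{\rm op}=\chi_t-(1+m_t)^{-1}\lesssim b\chi_t^2 .$$
The operator bound follows, because $\|C_{m_t}-C_t\|_{\rm op}=|(1+m_t)^{-1}-(1+t)^{-1}|$.

For (11), take $T=2b$, which exceeds $m$ for large $N$. Then
$$\int C^2(C-C_T)\lesssim\sum_k\langle k\rangle^{d-6s}\min\{1,T\langle k\rangle^{-2s}\}\lesssim T^{1-2\theta}\log T=o(b).$$
Hence $\int(C^3-C_T^3)=o(b)$. Each of the pointwise products $S^2C_b$, $SC_b^2$, $C^3$ dominates $C_T^3$, and by (4) has integral at most $\int C^3+O(1)$. ∎

### 7.2 The Wick square

**Lemma 10.** *For deterministic $w$,*
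$$q(w)=\mathcal O\Big(\Big[\iint|w(x)||w(z)|\,C(x-z)^2\,dx\,dz\Big]^{1/2}\Big).$$

*Proof.* By (4), it suffices to prove this with $S$ in place of $C$. Let $S^g$ be the two-point function after tilting by $\exp(\frac12\int g\phi^2)$, and put
$$y(r)=\big\||w|^{1/2}S^{r|w|}|w|^{1/2}\big\|_{\rm HS}.$$
Rescale $w$ so that $y(0)=1/2$. By (C1), entrywise,
$$0\le\partial_rS^{r|w|}\le S^{r|w|}|w|S^{r|w|}.$$
Hence $y'\le y^2$ and $y(1)\le1$.

Also by (C1), $S^{rw}\le S^{|w|}$ entrywise for $|r|\le1$. Under the tilt $rw$, the variance of $q(w)$ is therefore at most $2y(1)^2$. Integrating twice in $r$ gives $\log\mathbb Ee^{\pm q(w)/2}\le1/4$. ∎

Write $f=\sum_nf_n$ for a smooth Littlewood–Paley decomposition, where $n$ runs over powers of $2^d$ and $f_n$ contains frequencies $\langle k\rangle^d\asymp n$. We use its standard properties:

- The kernel of the block $n$ has $L^1$ norm $O(1)$ and supremum $O(n)$.
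- $\|f_n\|_{L^\infty}\lesssim n^{1/p}\|f_n\|_{L^p}$ and $\|C_tf_n\|_{L^p}\lesssim(t+n^{2\kappa})^{-1}\|f_n\|_{L^p}$.
- A product of blocks has integral zero unless its two largest indices are comparable.

Decomposing $C$ in this way also gives $C(x)\lesssim|x|^{2s-d}$. Since $\kappa>1/4$, we have the Sobolev inequality $\|f\|_{L^4}\lesssim|f|_1$.

**Lemma 11.** *Uniformly over deterministic $|f|\le2$ and $t\ge0$,*
$$(fq)_n(x)=\mathcal O(n^{1-2\kappa}),\qquad |fq|_{-1}^2=\mathcal O(b),\qquad \sum_n|C_t(fq)_n(x)|=\mathcal O\big((1+t)^{-\theta}\big). \tag{12}$$
*Moreover,*
$$\|C^{1/2}qC^{1/2}\|_{\rm op}\prec\sqrt b,\qquad \|C_tqC_t\|_{\rm op}=\mathcal O(t^{-1-\theta/2})\quad(t\ge1). \tag{13}$$
*There is $\Xi=\mathcal O(1)$ such that, for all $v$,*
$$\Big|\int\phi v^3\Big|\lesssim\Xi\,|v|_1\|v\|_{L^4}^2. \tag{14}$$

*Proof.* Apply Lemma 10 with $w$ equal to $f$ times the block kernel. Splitting the Fourier sum at $\langle k\rangle^d=n$ bounds the double integral by
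$$K\big(n^{2-4\kappa}\|w\|_{L^1}^2+n^{1-4\kappa}\|w\|^2\big)\lesssim n^{2-4\kappa}.$$
This is the first bound in (12). The others follow by summing over $n$.

By (4), $\phi_n(x)=\mathcal O(n^{1/2-\kappa})$. For each $\epsilon>0$, it follows that
$$\Xi:=\sup_nn^{-\epsilon}\big(n^{2\kappa-1}\|q_n\|_{L^\infty}+n^{\kappa-1/2}\|\phi_n\|_{L^\infty}\big)=\mathcal O(1).$$
Telescoping $v^j=\sum_n(v_{\le n}^j-v_{<n}^j)$ gives
$$\Big|\int qv^2\Big|\lesssim\Xi\|v\|\sum_nn^{1-2\kappa+\epsilon}\|v_n\|,\qquad \Big|\int\phi v^3\Big|\lesssim\Xi\|v\|_{L^4}^2\sum_nn^{1/2-\kappa+\epsilon}\|v_n\|.$$
For (14) and the first part of (13), use $\|v_n\|\lesssim n^{-\kappa}|v|_1$. For the second part, take $v=C_tg$ and $\epsilon$ small. ∎

### 7.3 Estimates on the gradient

For a vector field $V$, put $\nabla^*V=\langle V,\nabla U\rangle-\operatorname{tr}DV$, so that $\mathbb E[F\,\nabla^*V]=\mathbb E\,\partial_VF$. Integration by parts and Hölder's inequality give, for integers $p\ge1$,
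$$\mathbb E(\nabla^*V)^2=\mathbb E\big[\langle V,MV\rangle+\operatorname{tr}\big((DV)^2\big)\big], \tag{15}$$
$$\|\nabla^*V\|_{2p}^2\le(2p-1)\,\|\partial_V\nabla^*V\|_p. \tag{16}$$

**Lemma 12.** *The following bounds hold.*

1. $\phi_x,Y_x=\mathcal O(\sqrt a)$, $|\phi|_{-1}=\mathcal O(1)$, *and* $\partial_{e_j}U,\ \eta(e_j)=\mathcal O(j^\kappa+\sqrt b)$.
2. $\|C\eta\|\ll\sqrt a$ *and* $|\eta|_{-1}\ll a$.
3. $|\phi|_1^2+\langle\phi,\eta\rangle-N=\mathcal O(\sqrt N)$, *and* $|\phi|_1^2-N\ll N$.
4. $\langle fq,Y\rangle-2a\,\phi(f)=\mathcal O(\sqrt a)$ *for deterministic* $|f|\le2$.
5. $|H\phi|_{-1}=\mathcal O(a)$ *and* $|HY|_{-1}=\mathcal O(a+b^{3/2})$.

*Proof.* (1) The bounds on $\phi$ follow from (4). They imply $H_x=\mathcal O(a)$ and $\eta_x=\mathcal O(a^{3/2})$. Apply (16) to the constant fields $C(x-\cdot)$ and $e_j$. For these, $\langle V,MV\rangle$ is $\mathcal O(a)$ and $\mathcal O(j^{2\kappa}+b)$ respectively. Finally, $\eta(e_j)=\partial_{e_j}U-\phi(Ae_j)$.

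(2) Splitting the modes at $j=n$ gives
$$\|C\eta\|^2=\mathcal O\big(n^{1-2\kappa}+b+n^{-4\kappa}a^3\big).$$
This is $\ll a$ for $n=N^{1-c}$ with $c$ small. Also, $|\eta|_{-1}^2\le\|\eta\|\|C\eta\|$.

(3) The first expression is $\nabla^*V$ for $V=\phi$, and $\partial_V\nabla^*V=\mathcal O(N)$. The second claim uses $\langle\phi,\eta\rangle=\mathcal O(a^2)$.

(4) The expression is $\nabla^*V$ for $V=C(fq)$. By (12),
$$\partial_V\nabla^*V=2\int fV(\phi Y-a)+|fq|_{-1}^2+\int HV^2=\mathcal O(a).$$

(5) We have $H\phi=3\eta-2\nu\phi$. By (1), $|Y|_{-1}^2=\mathcal O(b)$. By (4),
$$|qY|_{-1}^2\asymp\sum_jj^{-2\kappa}\langle e_jq,Y\rangle^2=\mathcal O(a^2).$$
Now use $H=m+3\lambda q$. ∎

In particular, for fixed $j$,
$$\lambda\int e_j\phi^3=\eta(e_j)-\nu\phi(e_j)=\mathcal O(a). \tag{17}$$

### 7.4 Smoothing by noisy observations

**Proof of Proposition 4.** Given $y_t$, the law of $\phi$ is proportional to
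$$\exp\big(-U-\tfrac t2\|\phi\|^2+\phi(y_t)\big).$$
Write $\mathbb E_t$ for its expectation and $\Sigma_t$ for its covariance, and put $v_t=\operatorname{Cov}_t(F,\phi)$. The filtering equation gives
$$-\partial_t\mathcal V_t=\mathbb E\|v_t\|^2,\qquad \mathcal V_\infty=0.$$

By (C2), $0\le\Sigma_t\le S_t$ entrywise, so $\|\Sigma_t\|_{\rm op}\le\chi_t$. Cauchy–Schwarz then gives $-\partial_t\mathcal V_t\le\chi_t\mathcal V_t$. By Lemma 9,
$$\mathcal V_0\lesssim t\mathcal V_t\le(1+Kt^{-\theta})\,r\mathcal V_r\qquad(1\le t\le r).$$
For fixed $N$ and large $r$, the conditional law is $(r+\nu)$-strongly log-concave. Hence $\limsup_{r\to\infty} r\mathcal V_r\le\mathcal E(F)$, which proves the first claim.

For the second claim, conditional integration by parts gives
$$v_t=C_t\,\mathbb E_t\nabla F-C_t\operatorname{Cov}_t(F,\eta).$$
The gradient of the conditional potential has covariance $A+t+\mathbb E_tH$, and its covariance with $\phi$ is $I$. Consequently,
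$$\Gamma_t:=C_t\operatorname{Cov}_t(\eta)C_t=R_t-(S_t-\Sigma_t),\qquad R_t=S_t-C_t+C_t(\mathbb E_tH)C_t .$$
Since $\Gamma_t$ is positive semidefinite, $S_t-\Sigma_t\le R_t$ as quadratic forms. The matrix $S_t-\Sigma_t$ has nonnegative entries, so by Perron–Frobenius its norm is its largest eigenvalue. Thus
$$\|\Gamma_t\|_{\rm op}\le2\|R_t\|_{\rm op}.$$

By Lemma 9 and (13), this is at most $K(bt^{-2}+t^{-1-\theta/4})$ plus a nonnegative variable of mean $O(t^{-3})$. As $\operatorname{Var}_t(F)\le1$, we obtain
$$-\partial_t\mathcal V_t\le2\,\mathbb E\|C_t\nabla F\|^2+K\big(bt^{-2}+t^{-1-\theta/4}\big)\mathcal V_t+Kt^{-3}.$$
The coefficient of $\mathcal V_t$ has bounded integral over $[\max\{b,1\},\infty)$. Moreover, $\int_0^\infty\|C_tg\|^2dt=|g|_{-1}^2$. Gronwall's inequality, applied backwards from infinity, finishes the proof. ∎

**Proof of Proposition 5.** Fix $t$, and let $p_n$ project onto $e_1,\dots,e_n$. We claim that
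$$\|\mathbb E(G\mid y_t)-\mathbb E(G\mid p_ny_t)\|_2\to0\quad\text{as }n\to\infty, \tag{18}$$
uniformly in $N$ and $|G|\le1$.

Let $\mathbb W$ be the law of $B_t$. For $|g|\le1$, put
$$Z_n^g(y)=\mathbb E\big[g(\phi)\,e^{\langle p_n\phi,y\rangle-t\|p_n\phi\|^2/2}\big],$$
and define $Z^g$ without the projection. With $\tilde\phi$ an independent copy of $\phi$,
$$\|Z^g-Z_n^g\|_{L^2(\mathbb W)}^2=\mathbb E\big[g(\phi)g(\tilde\phi)\big(e^{t\langle\phi,\tilde\phi\rangle}-e^{t\langle p_n\phi,\tilde\phi\rangle}\big)\big]. \tag{19}$$

Apply (4) to $\phi$, linearise the resulting square with an auxiliary Gaussian, and apply (4) to $\tilde\phi$. For $n\ge n_0$ and $n_0=n_0(t)$ large, this gives
$$\mathbb Ee^{2t\langle(p_n-p_{n_0})\phi,\tilde\phi\rangle}\le\prod_{j>n_0}(1-Kt^2j^{-4\kappa})^{-1/2}<\infty .$$
Also,
$$\mathbb E\langle(1-p_n)\phi,\tilde\phi\rangle^2\lesssim\sum_{j>n}j^{-4\kappa}\to0.$$
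Thus (19) tends to zero uniformly if $g$ is supported on $\{\|p_{n_0}\phi\|\le R\}$.

The rest of a general $g$ contributes at most $2\pi(\|p_{n_0}\phi\|>R)$ in $L^1(\mathbb W)$. Hence $\|Z^g-Z^g_n\|_{L^1(\mathbb W)}\to0$ uniformly. The difference in (18) is bounded by $2$, and its $L^1$ norm is at most
$$\|Z^G-Z_n^G\|_{L^1(\mathbb W)}+\|Z^1-Z_n^1\|_{L^1(\mathbb W)}.$$
This proves (18).

Set $u=\mathbb E[\mathbb E(G\mid p_ny_t)\mid\phi]$. It is a fixed Gaussian smoothing of a bounded function of $n$ variables, and so is a cylinder sequence. The proof of (6) applies with $p_ny_t$ in place of $y_t$. By (18) and Proposition 4,
$$\max\{t\|G-u\|_2^2,\ \mathcal E(u)\}\le(1+Kt^{-\theta})\mathcal E(G)+o_{n\to\infty}(1).$$
Choose $t$ large and then $n$ large. ∎

### 7.5 The slow variables

**Proof of Proposition 6.** Fix $f=e_j$, and put
$$V=C_b(fq),\qquad J_j=f-\lambda V .$$
This vector field moves the mode $f$ together with the high modes that confine it. The key point is that its divergence is small. To apply (15), write $\mathcal I=\langle fq,V\rangle$. Then
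$$\langle J_j,AJ_j\rangle\le\lambda^2\mathcal I+\mathcal O(1),$$
$$\langle J_j,HJ_j\rangle=m\|J_j\|^2+3\lambda\int qf^2-6\lambda^2\mathcal I+3\lambda^3\int qV^2,$$
$$\operatorname{tr}\big((DJ_j)^2\big)=4\lambda^2\iint C_b(x-z)^2(f\phi)(x)(f\phi)(z)\,dx\,dz .$$
By (12), $\|J_j\|^2=1+\mathcal O(b^{-\theta})$ and $\int qf^2=\mathcal O(1)$. Ordering the two blocks of $V$ by frequency also gives
$$\int qV^2=\mathcal O\Big(b^{-\theta}\sum_nn^{1-2\kappa}\,n^{1-4\kappa}\Big)=\mathcal O(b^{1-\theta}).$$

Next, $\mathbb E\,q_xq_z=2S(x-z)^2+u_4(x,x,z,z)$. By (C1), the cumulant contributes to $\mathbb E\mathcal I$ at most
$$K\int C_b\,(S^2*S^2)\lesssim\sum_k\langle k\rangle^{d-6s}\langle k\rangle^{d-4s}=o(b).$$
The kernel $C(x)^3$ has bounded mass outside each neighbourhood of zero, and $f$ is continuous with $\|f\|=1$. So (11) gives
$$\lambda^2\,\mathbb E\mathcal I=\frac b3+o(b),\qquad \mathbb E\operatorname{tr}\big((DJ_j)^2\big)=\frac{2b}3+o(b).$$
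Adding the terms,
$$0\le\mathbb E(\nabla^*J_j)^2\le m-\frac{5b}3+\frac{2b}3+o(b).$$
Since $m\le b+O(1)$, we conclude that
$$m\sim b,\qquad\|\nabla^*J_j\|_2=o(\sqrt b). \tag{20}$$

Lemma 12(1) now gives $\psi_j-\phi(e_j)=\mathcal O(b^{-1/2})$. Furthermore,
$$m\nabla\psi_j=-3\lambda fq-Af. \tag{21}$$
Thus $|\nabla\psi_j|_{-1}=\mathcal O(b^{-1/2})$, while $|J_j|_1=\mathcal O(\sqrt b)$. We also have
$$3J_j-mC\nabla\psi_j=4f+3\lambda(C-C_b)(fq).$$
The operator inequality $A(C-C_b)^2\le C-C_b$, together with (C1) and (11), yields
$$\mathbb E|3J_j-mC\nabla\psi_j|_1^2\lesssim1+\int C^2(C-C_b)=o(b). \tag{22}$$

Let $J=\sum_j\partial_ju_N(\psi)J_j$. By (20) and $\partial_{J_j}\psi_i=\mathcal O(1)$, we have $\|\nabla^*J\|_2=o(\sqrt b)$. By (12), $\mathbb E\|J-\nabla u\|^2\to0$. Proposition 4 and (6) give $\|F-\Pi_bF\|_2\lesssim b^{-1/2}$ and $\mathcal E(\Pi_bF)\lesssim1$. Using (22) in the first step, we get
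$$\begin{aligned}m\,\mathcal D(F,\hat u)&=3\,\mathbb E[F\,\nabla^*J]+o(1)\\&=3\,\mathbb E[\Pi_bF\,\nabla^*J]+o(1)\\&=3\,\mathcal E(\Pi_bF,u)+o(1).\end{aligned}$$
∎

### 7.6 The proximal remainder

Suppose $\gamma\ge\beta$, so that $\delta\sqrt b\ll1$. By (13) and (14), off a negligible event and for all $v$,
$$\Psi(\phi+v)-\Psi(\phi)-\langle\eta,v\rangle=\int\Big(\tfrac12Hv^2+\lambda\phi v^3+\tfrac\lambda4v^4\Big)\ge\frac\lambda8\int v^4-\frac{|v|_1^2}{8\delta}. \tag{23}$$

**Lemma 13.** *Let $\gamma\ge\max\{1/3,\beta\}$, and let $v=\operatorname{Prox}(\phi)-\phi+\delta C\eta$ be the difference of the two proposals. Off a negligible event, $|v|_1=\mathcal O(\sqrt\delta)$. If $\gamma>\beta$, this improves to $|v|_1\ll\sqrt\delta$.*

*Proof.* Put $k=-\delta C\eta=\delta(\phi-Y)$, so that $\|k\|_{L^\infty}\prec\delta\sqrt a$. Moving the base point in (23) to $\phi+k$ changes the remainder by
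$$\lambda\int\Big(\big(3\phi k+\tfrac32k^2\big)v^2+kv^3\Big)\ge-\frac\lambda8\int v^4-R\|v\|^2,$$
where $R\prec\delta a\ll1/\delta$. Off a negligible event, the new remainder is therefore at least $-|v|_1^2/(4\delta)$.

The gradient of the proximal objective at $\phi+k$ is $g=Hk+3\lambda\phi k^2+\lambda k^3$. Minimality of $\phi+k+v$ gives
$$0\ge\langle g,v\rangle+|v|_1^2/(4\delta).$$
By Lemma 12(5),
$$\delta^{-1/2}|v|_1\le4\sqrt\delta\,|g|_{-1}=\mathcal O\big((\delta b)^{3/2}+\delta^{3/2}a+\delta^{5/2}a^{3/2}\big).$$
Both claims follow from (3). ∎

### 7.7 Gaussian approximation of the acceptance ratio

Let $\mathbb Q$ be the joint law of $(\phi,\phi+h)$ for the MALA proposal (5), and let $Q$ be its log acceptance ratio. Expanding the cubic gives
$$D:=\nabla U(\phi+h)-\nabla U(\phi)=\tau MX+\delta W+r,\qquad W=6\lambda\phi X^2-MY, \tag{24}$$
where, pointwise,
$$r=\lambda\tau^3(X^3-3\phi XY)+3\lambda\delta^2(\phi Y^2-2X^2Y)+\mathcal O(\delta^{5/2}a^{3/2}).$$

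Conditionally on $\phi$, we use two standard Gaussian facts. All moments of a polynomial of bounded degree in $X$ are comparable. Also, $\|G-\mathbb E_XG\|_p\lesssim\big\||\nabla_XG|_{-1}\big\|_p$.

**Lemma 14.** *Let $\gamma\ge1/3$ and $\gamma>\beta$. With $\sigma^2=\delta^3N/2$ and $Z=N^{-1/2}\langle A\phi,X\rangle$,*
$$Q+\sigma Z+\sigma^2/2\ll1 .$$

*Proof.* By (3) and (13),
$$\delta b\ll1,\qquad\delta^3a^2\ll1,\qquad\delta^4a^3\ll1,\qquad\|C^{1/2}MC^{1/2}\|_{\rm op}\prec b .$$
Put $V=C(MY-6\lambda a\phi)$, so that $W=-AV+6\lambda\phi(X^2-a)$. Lemma 12 and a Gaussian second moment calculation give
$$|V-\phi|_1=\mathcal O(a+b^{3/2}),\qquad|\phi(X^2-a)|_{-1}=\mathcal O(\sqrt{ab}).$$
Both quantities are $\ll\delta^{-3/2}$. Moreover,
$$\mathbb E_X\|C(qX)\|^2\asymp\sum_jj^{-4\kappa}|e_jq|_{-1}^2=\mathcal O(b),$$
so $\|CMX\|=\mathcal O(\sqrt a+b)$.

Since $U$ is quartic, the log ratio is exactly
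$$Q=\frac\lambda2\int\phi h^3+\frac\lambda4\int h^4-\frac\delta2\langle Y,D\rangle-\frac\delta4|D|_{-1}^2 .$$
We collect powers of $\tau$. Call a term *local* if it is the integral of a quartic monomial in $\phi,X,Y$. A local term is $\mathcal O(a^2)$, and it differs from its conditional mean by $\mathcal O(a^{3/2})$.

*Order three.* The contribution is
$$\frac{\tau^3}4\Big[2\lambda\int\phi(X^3-3aX)-\langle AV,X\rangle\Big].$$
The integral is $\mathcal O(\sqrt{ab})$. Replacing $V$ by $\phi$ leaves $-\sigma Z$, with error $\ll1$.

*Order four.* The contribution is
$$\delta^2\Big[\lambda\int(X^4-6\phi X^2Y)+\tfrac12\langle Y,MY\rangle-\tfrac12|MX|_{-1}^2\Big].$$
The fluctuations of the local terms contribute $\ll1$. So do those of the last term. Indeed, (13) and $\|C^{1/2}qC^{1/2}\|_{\rm HS}=\mathcal O(a)$ give
$$\operatorname{tr}\big((CM)^4\big)\prec N+b^4+ba^2\ll\delta^{-4}.$$
The conditional mean of the bracket is $\frac12\nabla^*V$, because
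$$\nabla^*V=\langle Y,MY\rangle-\operatorname{tr}\big((CM)^2\big)-12\lambda a\int\phi Y+6\lambda a^2 .$$
Differentiating this expression gives
$$\partial_V\nabla^*V=2\langle V,MV\rangle+6\lambda\int V\big[\phi Y^2-2\phi(a+C^2*H)-2aY\big].$$
The right side is $\prec b\delta^{-3}+\delta^{-3/2}a^{3/2}\ll\delta^{-4}$. Thus (16) gives $\delta^2\nabla^*V\ll1$.

*Order five.* All terms are odd in $X$, so they have conditional mean zero. The local terms contribute $\ll1$. The only other term is a multiple of $\tau^5\langle CMX,W\rangle$, and
$$\big|\nabla_X\langle CMX,W\rangle\big|_{-1}=|MCW+12\lambda\phi X\,CMX|_{-1}\prec b\delta^{-3/2}+a(\sqrt a+b)\ll\delta^{-5/2}.$$

*Higher orders.* The local terms contribute $\mathcal O(\delta^3a^2)$. What remains is
$$-\frac\delta4\Big[\delta^2|W|_{-1}^2+2\tau\langle CMX,r\rangle+2\delta\langle CW,r\rangle+|r|_{-1}^2\Big].$$
Since $\|r\|=\mathcal O(\delta^{3/2}a^{3/2})$, the last three terms contribute $\ll1$. By Lemma 12(3), the first contributes $-\delta^3N/4=-\sigma^2/2$, with error $\ll1$. ∎

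**Lemma 15.** *Let $\kappa\le1/3$ and $\gamma\ge1/3$. For fixed $j$ and $p$,*
$$\big\|\psi_j(\phi+h)-\psi_j(\phi)-\tau\langle\nabla\psi_j,X\rangle\big\|_p=o\big(\sqrt{\delta/b}\big).$$

*Proof.* With $f=e_j$, (24) shows that $-m$ times the error is $\delta\langle f,W+mY\rangle+\langle f,r\rangle$. By Lemma 12,
$$\langle f,W+mY\rangle=6\lambda\int f\phi(X^2-a)-\partial_fU-3\lambda\big(\langle fq,Y\rangle-2a\phi(f)\big)=\mathcal O(\sqrt a).$$
The integral $\int f(X^3-3\phi XY)$ is odd in $X$ with gradient $\mathcal O(a)$, so it is $\mathcal O(a)$.

In $\int f(\phi Y^2-2X^2Y)$, replacing $Y$ by $\phi$ costs $\ll a^{3/2}$ by Lemma 12(2). The resulting integral is $\mathcal O(a)$ by (17). The total is therefore
$$\sqrt\delta\;\mathcal O\big((\delta a)^{1/2}+\delta a+N^{-c}(\delta a)^{3/2}\big).$$
Finally, $\delta a\lesssim b^{1/3}$ by (3), and $m\sim b\to\infty$. ∎

### 7.8 From the chain to the diffusion

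**Proof of Proposition 7.** Let $\omega(z)=\min\{1,e^{-\sigma z-\sigma^2/2}\}$. We first show that
$$d\mu=\big(1+O(N^{-c})\big)\,\omega(Z)\,d\mathbb Q \tag{25}$$
outside a set negligible for both $\mu$ and $\mathbb Q$. For MALA this is Lemma 14.

For the proximal proposal, the density relative to $\mathbb Q$ is
$$\rho=\exp\big(\langle Av,X\rangle/\tau-|v|_1^2/(2\tau^2)\big).$$
If $\dagger$ denotes exchange of the endpoints, then $d\mu/d\mathbb Q=\min\{\rho,\rho^\dagger e^Q\}$. By Lemma 13, the event $\mathcal B=\{|\log\rho|>N^{-c}\}$ is negligible for small $c$. Since $d\mathbb Q^\dagger=e^Qd\mathbb Q$,
$$\mathbb Q(\mathcal B^\dagger)\le\mathbb Q(Q<-\log N)+N\,\mathbb Q(\mathcal B),$$
which is negligible by Lemma 14. Also, $\mathbb E_X\rho^2\le e$ when $|v|_1\le\tau$, so $\mathbb Q$-negligible sets are $\mu$-negligible.

This proves (25). The statements about the mass of $\mu$ and about $\mathcal M(\phi(e_j))$ follow from it and Lemma 12.

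Define
$$\alpha(\phi)=\mathbb E_X\omega(Z),\qquad \bar F(\phi)=\alpha(\phi)^{-1}\,\mathbb E_X\big[\omega(Z)F(\phi+h)\big].$$
The function $\alpha(\phi)$ is bounded below and is Lipschitz in $|\phi|_1/\sqrt N$. In particular, $\alpha(\phi)-\alpha\ll1$. Let $k(\phi,\phi')$ be the probability density defining $\bar F$, so that
$$\log k=-\tfrac12|X|_1^2+\log\omega(Z)-\log\alpha(\phi)+\text{const}.$$

Differentiate in $\phi$ along a direction $w$, with $\phi'$ fixed. Then $\tau\,\partial_wX=-w+\delta CMw$. Since $|(\log\omega)'|\le\sigma$, we obtain
$$\big(\mathbb E_X\big[\tau\,\partial_w\log k-\langle Aw,X\rangle\big]^2\big)^{1/2}\lesssim\frac{|\langle A\phi,w\rangle|}{\sqrt N}+\vartheta|w|_1, \tag{26}$$
where
$$\vartheta=\delta\|C^{1/2}MC^{1/2}\|_{\rm op}\big(1+|\phi|_1/\sqrt N\big)+N^{-1/2}\ll1 .$$
Because $k$ integrates to one,
$$\alpha(\phi)\,\partial_w\bar F=\mathbb E_X\big[\omega(Z)\big(F(\phi+h)-F_0(\phi)\big)\,\partial_w\log k\big]. \tag{27}$$

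Off a negligible event, $|\phi|_1\le2\sqrt N$ and $\vartheta\le1$. There, Cauchy–Schwarz gives
$$\delta|\nabla\bar F|_{-1}^2+(\bar F-F_0)^2\lesssim\mathbb E_X\big[\omega(Z)(F(\phi+h)-F_0(\phi))^2\big].$$
The exceptional event contributes a negligible amount, by (26) and (27). Together with (25), this proves (7).

For (8), take $F_0=F$ and $w=C\nabla\hat u$. By (17) and (21),
$$|w|_1=\mathcal O(b^{-1/2}),\qquad N^{-1/2}\langle A\phi,w\rangle=\mathcal O\big(a/(b\sqrt N)\big)\ll b^{-1/2}.$$
Use (25), Lemma 15 and Taylor's formula for $u_N$. As $\mathcal M(F)\lesssim1/b$, they give
$$\mathcal M(F,\hat u)=\tau^{-1}\mathbb E\big[\omega(Z)\big(F(\phi+h)-F(\phi)\big)\langle Aw,X\rangle\big]+o(1/b).$$
By (26) and (27), the right side is $\mathbb E[\alpha(\phi)\partial_w\bar F]+o(1/b)$. Replacing $\alpha(\phi)$ by $\alpha$ proves (8). ∎

### 7.9 Large step sizes

**Proof of Proposition 8.** There are three cases.

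*Case $\gamma<\beta$.* Fix $n$ and $0<\epsilon<(\beta-\gamma)/4$. Let $\mathcal G$ be the set on which
$$|\partial_{e_i}U|\le N^\epsilon\sqrt b\quad(i\le n),\qquad \big(\partial_{e_i}\partial_{e_j}U\big)_{i,j\le n}\ge\tfrac b2I .$$
This matrix is $mI+\mathcal O(1)$, and $m\sim b$. With Lemma 12(1), it follows that $\pi(\mathcal G^c)$ is negligible.

On an affine plane parallel to $e_1,\dots,e_n$, the map $(\partial_{e_i}U)_{i\le n}$ is cubic. By Bézout's theorem, each value has at most $3^n$ nondegenerate preimages. The area formula therefore bounds the volume of $\mathcal G$ in that plane by $K_n(N^\epsilon/\sqrt b)^n$.

The conditional proposal density on the plane is at most $K_n\delta^{-n/2}$, whatever the drift. Since the second marginal of $\mu$ is at most $\pi$, the mass of $\mu$ is at most
$$K_n\big(N^{2\epsilon}/(\delta b)\big)^{n/2}+\pi(\mathcal G^c).$$
As $n$ is arbitrary, the mass is negligible.

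*Case $\beta\le\gamma<1/3$.* Write the proposal as $\phi'=(1-\delta)\phi+k+\tau X$. We work off a negligible event. For the proximal proposal, (23), minimality and Lemma 12(2) give
$$|k|_1\le4\delta|\eta|_{-1}\ll\delta a,\qquad \int k^4\lesssim\delta|\eta|_{-1}^2\ll\delta a^2 .$$
The optimality equation $Ak=-\delta\nabla\Psi(\phi+k)$ gives $\langle A\phi,k\rangle=-\delta\langle\phi,\eta\rangle-\delta R$, where
$$R=\langle H\phi,k\rangle+3\lambda\int\phi^2k^2+\lambda\int\phi k^3\ll\delta a^2+\delta^2a^3\lesssim\delta N .$$
For MALA, the same bound on $|k|_1$ holds, and $R=0$. Expanding the square in either case,
$$|\phi'|_1^2-|\phi|_1^2=\delta^2N-2\delta\big(|\phi|_1^2+\langle\phi,\eta\rangle-N\big)+\mathcal O(\sqrt{\delta N})+\mathcal O(\delta^2N^{1-c}).$$
By Lemma 12(3) and $\gamma<1/3$, the right side is positive off a negligible event. But symmetry places at least half the mass of $\mu$ on $\{|\phi'|_1\le|\phi|_1\}$. So that mass is negligible.

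*Case $\gamma=\beta\ge1/3$.* Lemma 15 gives $\psi_1(\phi+h)-\psi_1(\phi)=\mathcal O(\sqrt{\delta/b})$, which settles the claim for MALA.

For the proximal proposal, $\phi'=\phi+h+v$, and Lemma 13 gives $|v|_1=\mathcal O(\sqrt\delta)$ off a negligible event. Expand at $\phi'$, whose law under $\mu$ is at most $\pi$:
$$\psi_1(\phi'-v)-\psi_1(\phi')=-\langle\nabla\psi_1(\phi'),v\rangle-\frac\lambda m\int(3\phi'v^2-v^3).$$
By the Sobolev inequality, this is $\mathcal O(\sqrt{\delta/b}+\delta\sqrt a/b)=\mathcal O(\sqrt{\delta/b})$ under $\mu$. The exceptional event contributes a negligible amount, since $\psi_1$ has bounded moments at both endpoints. ∎

## 8. Closing Comments

- For $5/18<\kappa<1/3$, the limiting acceptance probability is the same function of $\ell$ as for a Gaussian target. Tuning to $0.574$ remains correct, but the acceptance rate gives no warning of the additional factor $N^{2-6\kappa}$ in the cost.
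- The proximal step does not improve the exponents. The first case of Proposition 8 shows that the restriction $\gamma\ge\beta$ comes from the proposal noise, so no change of drift can remove it.
- Theorem 2 compares two processes in dimension $N$. It transfers any limit of the stationary finite-dimensional distributions of (2) to the chain. Hairer and Matetski (2018) provide such a limit for $\Phi^4_3$ at small coupling. We have not constructed the continuum limit for general $s$.
- At $\gamma=\beta\ge1/3$ we prove only a lower bound on the mixing time. The optimal acceptance probability for $\kappa\le5/18$ remains open. For $\kappa>1/3$ we determine the order of the mixing time, but not its constant.
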